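# Guaranteed Performance Regions with Finite Public Memory in Markovian Systems

Claude

*Autonomous unpublished manuscript*

Abstract—**A decision maker controls a Markovian system against an opponent, and wants the time-averaged payoff vector to converge to a closed convex set. The usual approaching strategies store the running average with unlimited precision. We ask when finitely many memory states, updated at random and visible to the opponent, achieve the same goal with no error. For systems with finitely many states and actions, we give a necessary and sufficient condition, allowing simultaneous moves and assuming no recurrence. The condition is a game with one round for each performance measure, and it is decidable for semialgebraic sets and rational data. Under a weaker condition, we find the exact worst-case order of the memory needed for a given accuracy. Finally, we determine the convex polygons that can be approached with finite memory in the infinite-buffer queue of Shimkin and Shwartz, when the service probabilities are below one. For each polygon, either two bits suffice or no finite memory does.**

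## I. Introduction

SUPPOSE that a server has promised a certain throughput at a certain operating cost, whatever its customers do. No stationary rule need keep this promise, so the server may have to react to its own past performance. How much of that past must it store?

Shimkin and Shwartz [16] extended Blackwell's approachability theory [2] to problems of this kind. A decision maker, DM1, shares the control of a Markov chain with an opponent, DM2, and seeks to drive the average payoff into a set $B\subset\mathbb R^q$. Their strategy consults the exact average payoff at each visit to a recurrent state, and then selects a stationary strategy. They discuss how memory limitations restrict the number of these stationary strategies, and they observe that history dependence is unavoidable in their queueing example. The running average itself, however, requires infinite memory. We ask when this too can be replaced by a finite device, *without enlarging $B$*. The question matters most for minimal approachable sets and Pareto-optimal guarantees, which leave no room for rounding errors.

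Several related results are known. Milman [13] studied approachability in finite stochastic games without recurrence assumptions or memory constraints. Lehrer and Solan [12] characterized the sets that automata can approach in repeated matrix games up to an arbitrarily small error. Basset *et al.* [1] constructed approximately optimal finite-memory strategies in stochastic games with perfect information. The closest result on exact guarantees is due to Chatterjee and Doyen [3], who extended work on deterministic games [18]. For perfect-information stochastic games, orthant targets and deterministic memory updates, they proved that the finite-memory problem is coNP-complete. Their proof reduces DM2 to stationary strategies. This reduction fails when moves are simultaneous (see the remark after Theorem 3.4). A single linear relation can be enforced exactly by the zero-determinant strategies of Press and Dyson [14], and Ueda [17] gave finite-state strategies of this type for games with deterministic transitions.

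We treat arbitrary finite systems and arbitrary closed convex sets. Memory is public, in the sense of Hansen, Ibsen-Jensen and Neyman [9]. Theorem 3.1 shows that finite memory suffices exactly when the potential functions which certify the scalar guarantees in the different directions can be joined into one continuous, piecewise linear function of the direction, using finitely many mixed actions. The theorem then replaces this condition, which involves an unknown number of pieces, by a game of $q$ rounds. Decidability follows. With countably many states a further obstruction appears, even when DM1 has just two relevant stationary strategies. Theorem 5.1 identifies it exactly for polygons in the queue of [16].

Three ideas in the proofs come from earlier work. Random updates among the vertices of a polytope are used in [1] and [5]. The telescoping identity in Lemma 2.1 is a vector form of the one behind zero-determinant strategies. Lexicographic half-spaces were used for deterministic energy games in [6] and [11].

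Section II presents the model. Section III states the characterization, derives its consequences, and treats approximate guarantees. Theorem 3.1 is proved in Section IV. Section V analyzes the queue, and Section VI lists some open problems.

*Notation:* We write $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $d(\cdot,\cdot)$ for the Euclidean inner product, norm and distance, and $\mathscr P(A)$ for the probability vectors on $A$. A map on a Euclidean space is *piecewise linear* (PL) if it is continuous and is linear on each of finitely many polyhedral cones that cover the space. Sums, compositions, and finite maxima and minima of PL maps are PL.

## II. The Model

The system has a state space $S$, finite action sets $A_1,A_2$, a transition law $p$, and a payoff function $r:S\times A_1\times A_2\to\mathbb R^q$, where $q\ge1$. Except in Section V, $S$ is finite. The initial state $s_0$ is fixed. At each stage the two decision makers choose their actions simultaneously, having observed the current state and all earlier states and actions. The payoff at stage $n$ is $r_n$, and $\bar r_n=\frac1n\sum_{k<n}r_k$.

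We extend $r$ and $p$ linearly to mixed actions $x\in\mathscr P(A_1)$. For a scalar or vector function $h$ of the state and $b\in A_2$, put

$$\Delta h(s,x,b)=\sum_{s'}p(s'|s,x,b)\,h(s')-h(s).$$

A *finite-memory strategy* consists of a finite set $\mathcal M$, an initial element $m_0$, an action rule $\xi(s,m)\in\mathscr P(A_1)$, and an update rule $\kappa(\cdot|s,m,a,b,s')\in\mathscr P(\mathcal M)$. At stage $n$, DM1 draws an action from $\xi(s_n,m_n)$. After the transition, $m_{n+1}$ is drawn from $\kappa$. Neither rule depends on time. The memory is *public*: the action of DM2 at stage $n$ may depend also on $m_0,\dots,m_n$.

*Definition 2.1:* A closed set $B$ is *finitely approachable* if, for some finite-memory strategy and every $\epsilon>0$,

$$\lim_{N\to\infty}\ \sup_{\pi_2}P\Big(\sup_{n\ge N}d(\bar r_n,B)>\epsilon\Big)=0, \tag{2.1}$$

where $\pi_2$ ranges over the strategies of DM2.

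Approachability in the sense of [16] is (2.1) for an arbitrary strategy of DM1.

Once a finite-memory strategy is fixed, the pairs $y=(s,m)$ form a chain controlled by DM2. Denote its transition law by $P(y'|y,b)$, and let $r(y,b)=r(s,\xi(s,m),b)$.

*Lemma 2.1:* Let $B$ be closed and convex. Let $Y$ be a set of pairs which contains $(s_0,m_0)$ and cannot be left under any action of DM2. Suppose that $\Phi:Y\to\mathbb R^q$ satisfies

$$r(y,b)+\sum_{y'}P(y'|y,b)\Phi(y')-\Phi(y)\in B\qquad\forall y\in Y,\ b\in A_2. \tag{2.2}$$

Then (2.1) holds.

*Proof:* Let $\beta_n$ be the left side of (2.2) at stage $n$. The vectors $\zeta_n=r_n+\Phi(y_{n+1})-\Phi(y_n)-\beta_n$ are bounded martingale differences. By convexity,

$$d(\bar r_n,B)\le\frac1n\Big|\sum_{k<n}\zeta_k\Big|+\frac2n\max_Y|\Phi|.$$

Azuma's inequality, applied to each coordinate, gives

$$P\big(d(\bar r_n,B)>\epsilon+c/n\big)\le2q\,e^{-n\epsilon^2/c}$$

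with $c$ independent of $\pi_2$. Summing over $n\ge N$ proves (2.1). □

The following recurrence condition is assumed only where it is named.

R) From every state, a fixed state $0$ is reached with probability one under every pair of nonrandomized stationary strategies.

Under R), the passage time $\tau=\inf\{n\ge1:s_n=0\}$ has bounded mean over all initial states and strategies [16, proof of Lemma 2.1]. Each pair $f,g$ of stationary strategies then has a unique recurrent class, whose mean payoff we denote by $R(f,g)$.

## III. Finite Approachability: Conditions and Results

Let $S'\subset S$ contain $s_0$. Denote by $F(S')$ the set of maps $f:S'\to\mathscr P(A_1)$ such that $p(S'|s,f(s),b)=1$ for all $s\in S'$ and $b\in A_2$. A triple $(f,\beta,h)\in F(S')\times B\times\mathbb R^{S'}$ *supports* the vector $u\in\mathbb R^q$ if

$$\langle r(s,f(s),b)-\beta,u\rangle+\Delta h(s,f(s),b)\ge0\qquad\forall s\in S',\ b\in A_2. \tag{3.1}$$

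The potential $h$ then certifies that $f$ secures the level $\langle\beta,u\rangle$ in direction $u$.

The *direction game* on $S'$ has $q$ rounds. In round $k$, a challenger names a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$, and DM1 answers with some $h_k\in\mathbb R^{S'}$. After the last round, put $\varphi(s)=\sum_kh_k(s)u_k$. Write $z\succeq0$ if $z=0$ or if the first nonzero number among $\langle z,u_1\rangle,\dots,\langle z,u_q\rangle$ is positive. DM1 wins if there exist $f\in F(S')$ and $\beta\in B$ with

$$r(s,f(s),b)-\beta+\Delta\varphi(s,f(s),b)\succeq0\qquad\forall s\in S',\ b\in A_2. \tag{3.2}$$

*Theorem 3.1:* In any finite system, a closed convex set $B$ is finitely approachable if and only if one of the following equivalent conditions holds.

FM1) There exist $S'\ni s_0$, finite sets $F_0\subset F(S')$ and $B_0\subset B$, and a PL map $u\mapsto h_u\in\mathbb R^{S'}$, such that every $u\in\mathbb R^q$ is supported by $(f,\beta,h_u)$ for some $f\in F_0$ and $\beta\in B_0$.

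FM2) For some $S'\ni s_0$, DM1 has a winning strategy in the direction game on $S'$.

Moreover:

a) Under these conditions the strategy can be chosen to satisfy (2.2). If $q=1$, two memory states suffice for this.

b) If a finite-memory strategy with action rule $\xi$ approaches $B$, then FM1) holds with every $f\in F_0$ of the form $f(s)=\xi(s,m_s)$.

The proof is given in Section IV.

*Remarks:*

1) The order of moves in FM2) expresses the cost of switching. Strategies which agree on the main direction $u_1$, but correct the payoff in different secondary directions, must share the potential $h_1$. Otherwise, switching among them may lose performance in direction $u_1$.

2) The necessity proof uses only almost sure convergence against each strategy of DM2. Dropping the uniformity in Definition 2.1 therefore gives the same convex sets.

*Corollary 3.2:* Let $p$ and $r$ be rational, and let the closed convex set $B$ be given by a Boolean combination of polynomial inequalities with rational coefficients. Then finite approachability of $B$ is decidable. For fixed $q$, it is decidable in polynomial space.

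*Proof:* For each $S'$, FM2) is a first-order sentence over the reals with prefix $\forall u_1\exists h_1\cdots\forall u_q\exists(h_q,f,\beta)$. Such sentences are decidable, and those with a fixed number of quantifier alternations are decidable in polynomial space [15]. Examine the sets $S'$ one at a time. □

Under R), the potentials for different directions can always be joined. The only remaining requirement is that finitely many stationary strategies satisfy the separation condition of [16].

*Corollary 3.3:* Assume R), and let $B$ be compact and convex. Then $B$ is finitely approachable if and only if there are stationary strategies $f_1,\dots,f_N$ such that

$$\gamma(u):=\max_k\min_g\langle R(f_k,g),u\rangle\ \ge\ \min_{\beta\in B}\langle\beta,u\rangle\qquad\forall u\in\mathbb R^q. \tag{3.3}$$

*Proof:* Assume FM1), and extend the members of $F_0$ arbitrarily to $S$. For $f\in F_0$, the recurrent class of $(f,g)$ lies in $S'$. Averaging (3.1) over its invariant law gives (3.3).

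Conversely, assume (3.3). The minimum over $g$ is attained by a nonrandomized strategy, so $\gamma$ is PL. On each polyhedral cone where $\gamma$ is linear, the minimax theorem provides a single $\beta\in B$ with $\langle\beta,u\rangle\le\gamma(u)$ throughout the cone. Let $B_0$ consist of these points. The functions

$$H^k_u(s)=\min_gE^s_{f_k,g}\sum_{n<\tau}\big(\langle r_n,u\rangle-\gamma(u)\big)$$

are likewise PL in $u$, and they satisfy the dynamic programming inequalities

$$H^k_u(s)\le\langle r(s,f_k(s),b),u\rangle-\gamma(u)+\sum_{s'\ne0}p(s'|s,f_k(s),b)H^k_u(s').$$

Put $h_u(0)=0$, and $h_u(s)=\max_kH^k_u(s)$ for $s\ne0$. At $s\ne0$, use $f_k(s)$ with $k$ attaining this maximum. At $s=0$, use $f_k(0)$ with $k$ attaining the maximum in (3.3), so that $H^k_u(0)\ge0$. This gives FM1) with $S'=S$. □

The next two examples show that Corollary 3.3 needs recurrence and that Theorem 3.1 needs the memory to be public.

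*Example 3.1:* This is a standard example of the need for infinite memory (cf. [18]). There are two states, and DM2 has no influence. DM1 may stay, earning $(1,-1)$ in state 1 and $(-1,1)$ in state 2, or may switch states, earning $(-1,-1)$. The set $B=\{0\}$ is approachable by stays of lengths $1,2,3,\dots$, and two stationary strategies satisfy (3.3).

DM1 would also win the direction game if $u_1$ and $u_2$ were announced together: move to the state whose staying payoff is $\succeq0$, and make $h_1$ large there. In the actual game, however, the challenger opens with $u_1=(1,1)/\sqrt2$. At a state of $S'$ where $h_1$ is maximal, (3.2) forces DM1 to stay. The challenger then names $u_2$ opposite to the staying payoff at that state, and wins.

*Example 3.2:* Let $q=1$ and $B=\{0\}$. In the initial state, DM1 chooses $0$ or $1$, and DM2 either waits or probes. The pair (1, probe) leads to an absorbing state with payoff $0$. All other pairs leave the state unchanged. The pairs (1, wait) and (0, probe) pay $-1$, and the other two pay $0$. Games of this type are studied in [4].

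No triple supports $u=1$. Against waiting, (3.1) forces action $0$, which then fails against probing. Hence $B$ is not finitely approachable.

One *hidden* bit suffices, by a device similar to those in [7]. The bit is on initially and after each probe, and after each wait it is turned off with probability $1/2$. DM1 randomizes evenly when the bit is on and plays $0$ otherwise. After $k$ consecutive waits, the conditional probability that the bit is on is at least $4^{-k}$. If $\epsilon n$ probes occur in $n$ stages, at least half of them follow at most $2/\epsilon$ waits. The probability that this happens without absorption is therefore exponentially small in $n$. Each probe costs at most one plus the length of the following run of "on" stages, and these lengths are dominated by independent geometric variables of mean 2. Thus $P(\bar r_n<-4\epsilon)$ is exponentially small, uniformly over the opponents who do not see the bit.

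*Approximate Guarantees:* Once an error is tolerated, the potentials need not fit together, and the following condition is enough.

SC) For some $S'\ni s_0$, every unit vector is supported by some triple.

Condition SC) follows from FM1). Under R), it also holds for every compact convex set which is approachable from state $0$. Indeed, [16, Theorem 3.4] gives for each $u$ a stationary $f$ with $\min_g\langle R(f,g),u\rangle\ge\min_B\langle\beta,u\rangle$, and a potential is obtained as in Corollary 3.3.

*Theorem 3.4:* Let $q\ge2$ and $0<\epsilon\le1$. For a compact convex set $B$, let $\rho$ be the largest distance between a payoff vector and a point of $B$, and let $B^\epsilon=\{z:d(z,B)\le\epsilon\rho\}$.

i) Under SC), $B^\epsilon$ is finitely approachable with at most $c_q\epsilon^{-(q-1)}$ memory states, where $c_q$ depends only on $q$.

ii) For each $q$ there are a one-state system and a polytope $B$ satisfying SC), for which $B^\epsilon$ requires at least $(3\sqrt q\,\epsilon)^{-(q-1)}$ public memory states.

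*Proof:* i) We may assume $\rho>0$. Let $\theta=\epsilon/3$, and let $\{u_m:m\in\mathcal M\}$ be a $\theta$-net of the unit sphere of the stated size. Let $(f_m,\beta_m,h_m)$ support $u_m$, and put $\xi(s,m)=f_m(s)$. For given $s,m,b$, define

$$v=r(s,f_m(s),b)-\beta_m+\big(\Delta h_m(s,f_m(s),b)+2\theta\rho\big)u_m.$$

By (3.1), $v=tu_m+w$ with $t\ge2\theta\rho$, $w\perp u_m$ and $|w|\le\rho$. A unit vector $u$ with $\langle u,u_m-u_j\rangle\ge0$ for all $j$ lies within $\theta$ of $u_m$, and so $\langle v,u\rangle\ge t/2-\theta\rho\ge0$. By Farkas' lemma, $v=\sum_ja_j(u_m-u_j)$ with all $a_j\ge0$.

For a large constant $\Theta$, let the memory move to $j\ne m$ with probability $a_j/\Theta$. With $\Phi(s,m)=(\Theta+h_m(s))u_m$, the left side of (2.2) equals $\beta_m-2\theta\rho u_m+O(1/\Theta)$. It lies in $B^\epsilon$ when $\Theta$ is large, and Lemma 2.1 applies.

ii) DM1 chooses $a\in\{-1,1\}^{q-1}$, and DM2 chooses an index $i<q$ and a sign. The payoff is $\pm(e_i-a_ie_q)$, where $e_1,\dots,e_q$ is the standard basis. Let $B$ be the convex hull of $0$ and the points $e_q\pm e_i$, $i<q$. Then $\rho<3$.

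A mixed action of DM2 gives the mean payoff $(v,-\langle a,v\rangle)$ for some $v$ with $\|v\|_1\le1$. A suitable $a$ makes this $(v,\|v\|_1)\in B$. Hence SC) holds by the minimax theorem.

Suppose that a finite-memory strategy approaches $B^\epsilon$, and let $x_m\in[-1,1]^{q-1}$ be its mean actions. Apply Theorem 3.1 b) to $u=(z,1)$ with $z\in[-1,1]^{q-1}$. Since $\min_B\langle\beta,u\rangle=0$, some $m$ satisfies $\|z-x_m\|_\infty\le3\sqrt q\,\epsilon$. Comparing volumes gives the bound. □

*Remark:* The bound in i) does not involve the numbers of states and actions or the transition probabilities. The set $B$ in ii) is not finitely approachable, although every stationary strategy of DM2 has a stationary reply with mean payoff in $B$. Thus, when moves are simultaneous, finite approachability cannot be tested against one stationary opponent at a time.

## IV. Proof of Theorem 3.1

We shall use Hoffman's bound [10]: if $C=\{u:\langle\nu_j,u\rangle\ge0,\ j=1,\dots,l\}$, then there is $c>0$ such that

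$$\sum_j\max\{0,-\langle\nu_j,u\rangle\}\ge c\,d(u,C)\qquad\forall u. \tag{4.1}$$

*i) Finite Approachability Implies FM1):* Fix an approaching finite-memory strategy. Let $Y$ be the set of pairs $(s,m)$ that DM2 can reach with positive probability, and let $S'$ be its projection on $S$. Consider the polytope of invariant state-action frequencies (cf. [8]),

$$\Omega=\Big\{\omega\in\mathscr P(Y\times A_2):\ \sum_b\omega(y',b)=\sum_{y,b}\omega(y,b)P(y'|y,b)\ \ \forall y'\Big\}.$$

For every $\omega\in\Omega$, the mean $\sum\omega(y,b)r(y,b)$ belongs to $B$. Indeed, the marginal of $\omega$ is invariant under the stationary strategy $\omega(b|y)$. The mean is therefore a convex combination of the mean payoffs of recurrent classes of that strategy. DM2 can enter each such class with positive probability and then follow this strategy. By the ergodic theorem, each class mean lies in the closed set $B$.

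Let $B_0$ consist of the means at the vertices of $\Omega$, and put

$$c_u(y,b)=\langle r(y,b),u\rangle-\min_{\beta\in B_0}\langle\beta,u\rangle.$$

Then $\sum\omega(y,b)c_u(y,b)\ge0$ for all $\omega\in\Omega$. By Farkas' lemma, the system

$$H(y)\le c_u(y,b)+\sum_{y'}P(y'|y,b)H(y')\qquad\forall y,b \tag{4.2}$$

is solvable. Its solutions are closed under adding constants and taking pointwise maxima. Let $H_u(y)$ be the maximum of $H(y)$ over the solutions with $H\le0$. Then $H_u$ is itself a solution.

The number $H_u(y)$ is the value of a linear program in which $c_u$ enters only the right-hand side. By duality, it is the minimum of finitely many fixed linear functions of $c_u$. Hence it is PL in $u$, and so is

$$h_u(s)=\max\{H_u(s,m):(s,m)\in Y\}.$$

Let $m_s$ attain this maximum, let $f(s)=\xi(s,m_s)$, and let $\beta$ minimize $\langle\beta,u\rangle$ over $B_0$. Then $f\in F(S')$. Writing (4.2) at $y=(s,m_s)$ and using $H_u(s',m')\le h_u(s')$ gives (3.1). This proves FM1) and assertion b).

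*ii) A Normal Form for FM1):* Assume FM1). On the $j$th cone of linearity write $h_u(s)=\langle\varphi^j(s),u\rangle$. Choose a finite nonempty set $\mathcal N$ of nonzero vectors which contains the normals defining these cones, and also all nonzero vectors of the form

$$r(s,f(s),b)-\beta+\Delta\varphi^j(s,f(s),b),\qquad f\in F_0,\ \beta\in B_0.$$

The hyperplanes orthogonal to the members of $\mathcal N$ divide $\mathbb R^q$ into finitely many closed cones with nonempty interior, which we call *chambers*. No function $\langle\nu,\cdot\rangle$ with $\nu\in\mathcal N$ vanishes in the interior of a chamber. Applying FM1) at one interior point of a chamber $C$ therefore gives $f_C$, $\beta_C$ and $\varphi_C$ such that, for all $u\in C$, $s\in S'$ and $b\in A_2$,

$$h_u(s)=\langle\varphi_C(s),u\rangle,\qquad\big\langle r(s,f_C(s),b)-\beta_C+\Delta\varphi_C(s,f_C(s),b),\,u\big\rangle\ge0. \tag{4.3}$$

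*iii) FM1) Implies Finite Approachability:* The memory states will be the chambers, with $\xi(s,C)=f_C(s)$ and any initial chamber. Let $Z(u)=\sum_{\nu\in\mathcal N}|\langle\nu,u\rangle|$, and write $Z(u)=\langle z_C,u\rangle$ on $C$. For any $u$, the difference $Z(u)-\langle z_C,u\rangle$ is twice the total violation of the inequalities defining $C$. By (4.1), for some $c>0$,

$$Z(u)-\langle z_C,u\rangle\ge c\,d(u,C)\qquad\forall u,\ C. \tag{4.4}$$

For a constant $\Theta$ to be chosen, put $\Phi(s,C)=\varphi_C(s)+\Theta z_C$. Let $G_s$ be the convex hull of the points $\Phi(s,C)$ over all chambers. Taking a chamber which contains $u$ shows that

$$\max_{z\in G_s}\langle z,u\rangle\ge h_u(s)+\Theta Z(u). \tag{4.5}$$

Fix $s,C,b$, and abbreviate $r=r(s,f_C(s),b)$ and $p(s')=p(s'|s,f_C(s),b)$. We claim that, for large $\Theta$,

$$\Phi(s,C)+\beta_C-r\ \in\ \sum_{s'}p(s')G_{s'}. \tag{4.6}$$

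The set on the right is compact and convex, so it suffices to compare support functions. By (4.5), it is enough that, for every $u$,

$$\Big[\langle r-\beta_C-\varphi_C(s),u\rangle+\sum_{s'}p(s')h_u(s')\Big]+\Theta\big[Z(u)-\langle z_C,u\rangle\big]\ge0.$$

The first bracket is nonnegative on $C$ by (4.3). It is Lipschitz in $u$, because $h_u$ is PL. It is thus at least $-c'd(u,C)$, with one constant $c'$ for the finitely many triples $(s,C,b)$. By (4.4), any $\Theta\ge c'/c$ gives (4.6).

By (4.6) there are probability vectors $\kappa(\cdot|s,C,b,s')$ with

$$\Phi(s,C)+\beta_C-r=\sum_{s',C'}p(s')\,\kappa(C'|s,C,b,s')\,\Phi(s',C').$$

With this update rule, the left side of (2.2) is exactly $\beta_C\in B$, and Lemma 2.1 applies. When $q=1$ there are two chambers, so a) is proved as well.

*iv) FM1) Implies FM2):* Given $u_1,\dots,u_k$, let $u^k(t)=u_1+tu_2+\dots+t^{k-1}u_k$. For small $t>0$ this curve stays in one chamber, so $h_{u^k(t)}$ is a polynomial in $t$. Let DM1 answer with the coefficient of $t^{k-1}$.

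After the last round, $u^q(t)$ lies in the interior of one chamber $C$ for all small $t>0$. For each $\nu\in\mathcal N$ and $k\le q$, the number $\langle\nu,u^k(t)\rangle$ is either zero or has the sign of $\langle\nu,u^q(t)\rangle$ when $t$ is small. Hence $u^k(t)\in C$, and the answer in round $k$ was $h_k(s)=\langle\varphi_C(s),u_k\rangle$. Thus $\varphi=\varphi_C$. Applying (4.3) to $u^q(t)$ for small $t$ gives (3.2).

*v) FM2) Implies FM1):* Fix a winning strategy. Consider a position after $k$ rounds, $0\le k\le q$, with challenges $u_1,\dots,u_k$ and answers $h_1,\dots,h_k$. Let $X$ be the orthogonal complement of the challenges, and write $u=\sum_{i\le k}t_iu_i+w$ with $w\in X$. Put $U_0(\delta)=\mathbb R^q$ and, for $k\ge1$,

$$U_k(\delta)=\{u:\ 0\le t_{i+1}\le\delta t_i\ \text{ for }1\le i<k,\quad|w|\le\delta t_k\}.$$

We prove the following by backward induction on $k$. For $k=0$ it is FM1).

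*Claim:* There exist $\delta>0$, finite sets $F_0\subset F(S')$ and $B_0\subset B$, and a PL map $w\mapsto\psi_w\in\mathbb R^{S'}$ on $X$, such that every $u\in U_k(\delta)$ is supported by some $f\in F_0$, some $\beta\in B_0$, and the potential

$$h_u=\sum_{i\le k}t_ih_i+\psi_w. \tag{4.7}$$

Let $k=q$, and take $f,\beta$ from (3.2). A fixed vector $z\succeq0$ satisfies $\langle z,u\rangle\ge0$ on $U_q(\delta)$ when $\delta$ is small. Since (3.2) involves finitely many vectors, the claim holds.

Now let $k<q$. For each unit vector $v\in X$, apply the claim to the position reached after the challenge $v$ and its answer $h^v_{k+1}$. This gives $\delta_v$, $F_0^v$, $B_0^v$ and $\psi^v$. Define

$$\Psi^v_w=\langle w,v\rangle h^v_{k+1}+\psi^v_{w-\langle w,v\rangle v},\qquad O_v=\{w\in X:|w-\langle w,v\rangle v|\le\delta_v\langle w,v\rangle\}.$$

The map $\Psi^v$ is PL on $X$. If $u\in U_k(\delta_v)$ and $w\in O_v$, then $u\in U_{k+1}(\delta_v)$ at the new position. Such a $u$ is therefore supported with the potential $h^v_u=\sum_{i\le k}t_ih_i+\Psi^v_w$.

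It remains to join these potentials. Choose a polyhedral cone $D_v\subset X$ with $v$ in its interior and with $D_v\setminus\{0\}$ in the interior of $O_v$, both interiors being relative to $X$. Let $\chi_v(w)$ be the total violation of the inequalities defining $D_v$. Then $\chi_v$ is PL, nonnegative, and zero on $D_v$. By compactness of the unit sphere, $\chi_v(w)\ge c_v|w|$ outside $O_v$ for some $c_v>0$. Also by compactness, there is a finite set $I$ of unit vectors whose cones $D_v$ cover $X$. Put

$$\psi_w(s)=\max_{v\in I}\big\{\Psi^v_w(s)-\Theta\chi_v(w)\big\}. \tag{4.8}$$

Choose $c''$ with $|\Psi^v_w(s)|\le c''|w|$ for all $v\in I$, $w$ and $s$, and take $\Theta>2c''/\min_Ic_v$. Some $\chi_v(w)$ vanishes, so the maximum in (4.8) is at least $-c''|w|$. An index with $w\notin O_v$ gives a strictly smaller value. Thus every maximizing index satisfies $w\in O_v$.

Let $\delta=\min_I\delta_v$, let $u\in U_k(\delta)$, and define $h_u$ by (4.7). Fix $s\in S'$ and an index $v$ which is maximizing at $s$. Then $h_u\ge h^v_u-\Theta\chi_v(w)$ at every state, with equality at $s$. The subtracted term does not depend on the state, so

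$$\Delta h_u(s,f(s),b)\ge\Delta h^v_u(s,f(s),b)\qquad\forall f\in F(S'),\ b\in A_2.$$

Consequently (3.1) holds at $s$ for $h_u$, with an action prescribed by a member of $F_0^v$ and a point of $B_0^v$. It remains true if this point is replaced by a minimizer of $\langle\beta,u\rangle$ over $B_0=\bigcup_IB_0^v$, and this minimizer is the same for all states. Finally, let $F_0$ consist of all maps that agree at each state with some member of $\bigcup_IF_0^v$. This is a finite subset of $F(S')$. The claim follows, and the theorem is proved. □

## V. A Queueing Example

We return to the queue of [16, Section V]. In each slot a customer arrives with probability $\lambda$. A customer who finds the system empty enters it. Otherwise DM2 decides whether the customer joins or balks. The server, DM1, selects a mode $i\in\{l,f\}$ (slow or fast) while the system is empty, and keeps it throughout the busy period. Service succeeds in each busy slot with probability $\mu_i$. A fast slot costs $\mu_f$, and a slow slot is free. The buffer is infinite and initially empty. We assume

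$$0<\lambda<\mu_l<\mu_f<1.$$

The action and update rules of a finite-memory strategy may depend on the full state, including the queue length.

The performance measures are throughput and cost. Replacing departures by their conditional means changes the payoffs by bounded martingale differences, which does not affect (2.1). We therefore take the payoff to be $0$ in an idle slot, and

$$V_l=(\mu_l,0)\qquad\text{or}\qquad V_f=(\mu_f,\mu_f)$$

in a busy slot. With $\Lambda_i=\lambda\mu_i/(\lambda+\mu_i)$, let

$$J=(\Lambda_f,\Lambda_f),\qquad K=(\Lambda_l,0),\qquad L=(\lambda,\lambda),\qquad M=(\lambda,0),$$

and let $T$ be the convex hull of these four points. By [16, Proposition 5.1], a closed convex set is approachable exactly when it meets both segments $JK$ and $LM$.

For $Q\in LM$, call the slow mode *active* at $Q$ unless $Q=L$, and the fast mode active unless $Q=M$. A *polygon* is a finite intersection of closed half-planes, possibly unbounded or degenerate.

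*Theorem 5.1:* A polygon $B$ is finitely approachable if and only if it meets $JK$ and there exist $Q\in B\cap LM$ and $\eta>0$ such that

$$Q+\eta(Q-V_i)\in B\qquad\text{for each mode $i$ active at $Q$}. \tag{5.1}$$

If so, four memory states suffice. If not, no finite-memory strategy approaches $B$, even when its memory is hidden from DM2.

*Proof:* A *cycle* consists of a busy period and the idle period after it. Cycle lengths have conditional second moments which are bounded over all strategies, by comparison with the slow queue in which everyone joins.

For $z\in\mathbb R^2$ write $\tilde z=(1,z)$, and regard affine functions of $z$ as linear functions of $\tilde z$. Given the past, a cycle in mode $i$ has expected length and total payoff

$$\lambda^{-1}\tilde0+t\,\tilde V_i,\qquad\frac1{\mu_i}\le t\le\frac1{\mu_i-\lambda}, \tag{5.2}$$

where $t$ is the expected busy time. By Wald's identity, $\mu_it-1$ is the expected number of customers who join during the busy period. The vector (5.2) is a positive multiple of $\tilde z$, where $z$ runs from $K$ to $M$ as $t$ increases if $i=l$, and from $J$ to $L$ if $i=f$.

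*i) Necessity:* Let a finite-memory strategy, public or hidden, approach $B$. Then $B$ meets $JK$ and $LM$. If $B\cap LM$ is a nondegenerate segment, $B$ contains a triangle with this base and with its apex on $JK$. The vectors $Q-V_i$ point to the left of $LM$, so (5.1) holds at the midpoint $Q$ of the base.

Assume then that $B\cap LM=\{Q\}$, and that for some active mode $i$ no $\eta>0$ satisfies (5.1). Since $B$ is a polygon, some affine function $\alpha$ satisfies

$$\alpha\ge0\ \text{ on }B,\qquad\alpha(Q)=0,\qquad\alpha(V_i)>0.$$

Let $Y$ be the finite set of pairs (mode, memory) which can occur at the start of a cycle. Let $g^*$ be the strategy under which everyone joins. It makes these pairs a Markov chain on $Y$. Each recurrent class can be entered with positive probability by a fixed sequence of actions. Its average payoff therefore lies in $B\cap LM$, and so equals $Q$.

Let $A$ denote the sum of $\alpha(r_n)$ over a cycle. Its mean is zero on every recurrent class, so the Poisson equation has a solution: there is $H:Y\to\mathbb R$ with

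$$E^y_{g^*}\big[A+H(y')-H(y)\big]=0\qquad\forall y\in Y, \tag{5.3}$$

where $y'$ is the pair at the start of the next cycle.

Let $g_D$ agree with $g^*$, with one exception. Once the queue length reaches $D$ in a busy period of mode $i$, all customers balk until that period ends. This level is reached with positive probability, because $\mu_i<1$. The exception reduces the expected remaining busy time from $D/(\mu_i-\lambda)$ to $D/\mu_i$. Choose $D$ so large that

$$\alpha(V_i)\Big(\frac D{\mu_i-\lambda}-\frac D{\mu_i}\Big)>\max_YH-\min_YH.$$

Under $g_D$, the expectation in (5.3) is then strictly negative if $y$ has mode $i$, and zero otherwise.

Every recurrent class of $g_D$ contains a pair of mode $i$. Otherwise it would be a recurrent class of $g^*$ using only the other mode, and $i$ would not be active at $Q$. Hence $\alpha(\bar r_n)$ has a negative limit almost surely under $g_D$, a contradiction. None of the strategies of DM2 used here observes the memory.

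*ii) Construction:* Let $P\in B\cap JK$, let $Q$ satisfy (5.1), and let $\ell$ be a nonzero affine function which vanishes at $P$ and $Q$. The line $\ell=0$ weakly separates $KM$ from $JL$, and meets $T$ in the segment $PQ$.

For $D\ge3$, define a finite *truncated system*. It follows the queue until the length reaches $D$. It then holds in one state, with payoff $V_i$, and returns to the empty state with probability $(\mu_i-\lambda)/D$ per slot. Its expected cycle totals are those of the real queue in which everyone joins after level $D$ is reached. They are therefore of the form (5.2).

Give the truncated system the scalar payoff $\ell(r)$ and the target $\{0\}$. It satisfies R), and the strategies "always slow" and "always fast" satisfy (3.3). By Corollary 3.3 and Theorem 3.1 a), a strategy with two memory states satisfies (2.2) with $B=\{0\}$, for some function $\Phi$.

In the real queue, DM1 follows this strategy until the length reaches $D$. At that moment DM1 samples the memory state with which the truncated system would return to the empty state, fixing the actions of DM2 arbitrarily. A second bit marks this value as frozen until the real queue empties, when DM1 resumes the strategy. This uses four memory states.

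*iii) The Truncation Error:* Consider cycle $k$, of mode $i$. Let $t_k$ be its conditional expected busy time. Let $\hat t_k$ be the corresponding time in the truncated system, and put $W_k=\lambda^{-1}\tilde0+\hat t_k\tilde V_i$. Let $\Phi_k$ and $\mathcal F_k$ be the value of $\Phi$ and the history at the start of the cycle. Summing (2.2) over the truncated cycle gives

$$\ell(W_k)=\Phi_k-E(\Phi_{k+1}|\mathcal F_k). \tag{5.4}$$

Let $\pi_k$ be the conditional probability that someone joins during the busy period. Then $\hat t_k-1/\mu_i\ge\pi_k/\mu_i$. After the first such customer the length is at most 2. By comparison with the random walk in which everyone joins, level $D$ is reached with probability at most $\pi_k\sigma_i^{D-2}$, where

$$\sigma_i=\frac{\lambda(1-\mu_i)}{\mu_i(1-\lambda)}<1.$$

Hence $0\le\hat t_k-t_k\le\pi_k\sigma_i^{D-2}D/(\mu_i-\lambda)$.

Let $\vartheta$ be an affine function which vanishes on $JK$ and is positive on $LM$. By (5.2), $\vartheta(V_i)>0$ and $\vartheta(W_k)=(\hat t_k-1/\mu_i)\vartheta(V_i)$. Therefore

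$$0\le\hat t_k-t_k\le\epsilon_D\,\vartheta(W_k), \tag{5.5}$$

where $\epsilon_D\to0$ as $D\to\infty$, independently of the strategies.

*iv) Convergence:* Let $\bar W_n$ be the average of $W_1,\dots,W_n$. Let $w_{i,n}$ be $1/n$ times the sum of $\hat t_k-t_k$ over those cycles $k\le n$ which have mode $i$. The average length and total payoff of the first $n$ cycles is

$$\bar W_n-w_{l,n}\tilde V_l-w_{f,n}\tilde V_f+o(1),$$

and (5.4) gives $\ell(\bar W_n)=o(1)$. Up to terms of order $1/n$, both errors are averages of martingale differences with uniformly bounded second moments. By the martingale maximal inequality they tend to zero uniformly, in the sense of (2.1).

The other terms stay in a compact set. By (5.5), every limit point has the form

$$a\tilde P+b\tilde Q-w_l\tilde V_l-w_f\tilde V_f,\qquad a,b,w_l,w_f\ge0,\quad w_l+w_f\le\epsilon_D\vartheta(Q)\,b. \tag{5.6}$$

By (5.2), it is also a positive multiple of $\tilde z$ for some $z\in T$.

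Fix $0<\eta'\le\eta$, and let $Q_i=Q+\eta'(Q-V_i)$. The vector (5.6) equals

$$a\tilde P+\Big(b-\frac{1+\eta'}{\eta'}(w_l+w_f)\Big)\tilde Q+\frac{w_l}{\eta'}\tilde Q_l+\frac{w_f}{\eta'}\tilde Q_f.$$

For large $D$ all four coefficients are nonnegative, so that

$$z\in B':=T\cap\operatorname{conv}\{P,Q,Q_l,Q_f\}.$$

By compactness, the average payoff at the ends of cycles converges to $B'$ uniformly over the strategies of DM2. Payoffs are bounded, mean cycle lengths are bounded, and the probability that cycle $k$ lasts more than $\epsilon k$ slots is $O(\epsilon^{-2}k^{-2})$. The convergence therefore extends to all slots, and (2.1) holds for $B'$.

If $Q\ne L,M$, then $B'\subset B$ by (5.1). Let $Q=M$. If $P=K$, then $B\supset KM$, and "always slow" approaches $B$. Otherwise $P$ has positive cost, $Q$ and $Q_l$ have zero cost, and $Q_f$ has negative cost. Hence $B'$ lies in the convex hull of $P$, $Q$, $Q_l$, and the point where the segment $PQ_f$ crosses the horizontal axis. This point is to the left of $M$ and tends to $M$ as $\eta'\to0$. By (5.1) it belongs to $B$ for small $\eta'$, and then $B'\subset B$. The case $Q=L$ is the same, with the two modes exchanged and the line $JL$ in place of the axis. □

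We apply the theorem to the two sets discussed in [16], and to a third.

*Example 5.1:* Let $B$ require a throughput of at least $\Lambda_0$ and a cost of at most $C_0$, where $(\Lambda_0,C_0)\in JK$. Then (5.1) holds with $Q=M$. Every Pareto-optimal pair of thresholds can thus be secured exactly with two bits.

*Example 5.2:* Let $B$ be the segment $PM$, where $P\in JK$ and $P\ne K$. The only candidate is $Q=M$, and $M+\eta(M-V_l)\notin B$. These minimal approachable sets require infinite memory.

*Example 5.3:* Let $B$ be the triangle with vertices $J$, $K$ and $Q=(\lambda,\Lambda_f)$. It is approachable and has nonempty interior. All its points have cost at most $\Lambda_f$, while $Q+\eta(Q-V_l)$ has a larger cost. Hence it too requires infinite memory.

The last two failures come from the unbounded buffer. By acting only at very long queues, DM2 can change the payoff of a cycle by more than a finite memory can later repay. If the buffer is finite, R) holds and the two constant modes satisfy (3.3) for every approachable compact convex set. By Corollary 3.3, every such set is then finitely approachable.

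## VI. Concluding Remarks

We have met three reasons why an approachable convex set may require infinite public memory. DM1 may need infinitely many mixed actions, as in Theorem 3.4 ii). Switching between strategies may have a cost, as in Example 3.1. With countably many states, DM2 may have unbounded influence within a single cycle, as in Section V. Theorem 3.1 settles the question for finite systems, and Theorem 5.1 settles it for polygons in the queue.

Several questions remain open here. We have no criterion for general countable systems, and in the queue the necessity of (5.1) is proved only for polygons. Example 3.2 shows that hidden memory needs a different criterion in finite systems without recurrence, and we do not know whether that problem is decidable. Finally, Corollary 3.2 gives only an upper bound on complexity. It would be of interest to know whether the $q$ alternations of the direction game can be replaced by a fixed number.
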